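\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sx}{\mathcal{S}_0}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[When Do Yogurts Choose Consumers?]{When Do Yogurts Choose Consumers? The Exact Scope of Demand Inversion by Two-Sided Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bonnet, Galichon, Hsieh, O'Hara and Shum showed that inverting the demand of a random utility model amounts to finding the stable payoffs of a two-sided matching market. We replace their hypothesis by conditions on demand that are both necessary and sufficient. A market of their form inverts a continuous demand system at all share vectors if and only if the cross differences of demand alternate in sign. At a given share vector, the equivalence extends to every system with weak substitutes, and the identified sets that occur are exactly the closed connected sublattices. If auxiliary brands are allowed, one market inverts demand to any prescribed accuracy if and only if a family of submodular inequalities holds. This class contains multiple discrete choice models that have no single-choice random utility representation, and all systems with weak substitutes and two inside goods. It excludes a system with weak substitutes and seven inside goods.

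\smallskip\noindent\emph{Keywords:} demand inversion, two-sided matching, nonadditive random utility, multiple discrete choice, partial identification

\smallskip\noindent\emph{JEL Classification:} C51, C60, C78, D11
\end{abstract}

\maketitle

\section{Introduction}

An aggregate demand model assigns a vector $\sigma(\delta)$ of market shares to each vector $\delta$ of systematic utilities. Estimation usually begins with \emph{demand inversion}: given observed shares $s$, one looks for the identified set
\[
\sigma^{-1}(s)=\{\delta:\sigma(\delta)=s\}.
\]
Bonnet, Galichon, Hsieh, O'Hara and Shum (2022), henceforth BGHOS, turned this into a matching problem. Suppose that each consumer $\eps$ buys the one brand $j$ that maximizes $\U_{\eps j}(\delta_j)$, that these functions are continuous and increasing, and that ties have probability zero. Let the consumers match with jars of yogurt, with a mass $s_j$ of jars of brand $j$. Their Theorem 1 states that $\sigma^{-1}(s)$ is, up to sign, the set of stable payoffs of the jars. Their Corollary 1 states that this set is a lattice.\footnote{Numbering refers to arXiv:2111.13744.}

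The hypothesis of that theorem is a sufficient condition on unobserved primitives. It does not tell us whether a given demand system can be inverted by matching. It also leaves out consumers who buy several products, a case that BGHOS raise in their conclusion. This paper determines how far the equivalence reaches.

\subsection{Contribution}

We start from an arbitrary continuous demand system, with no utility model behind it. The answer depends on what is asked of the matching market.

\begin{enumerate}
\item \textbf{One market for all share vectors.} A market of the BGHOS form, with increasing but possibly discontinuous utilities, inverts $\sigma$ at every $s$ if and only if the cross differences of $\sigma$ alternate in sign (Theorem \ref{thm:direct}). No symmetry, smoothness or boundary condition is involved. Under regularity conditions the market can be written down from the derivatives of demand, with continuous utilities (Proposition \ref{prop:ode}).

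\item \textbf{One market for a given share vector.} Here weak substitutability alone gives the conclusion of the BGHOS theorem. Moreover, a nonempty set is an identified set if and only if it is a closed connected sublattice (Theorem \ref{thm:lattice}). This turns their lattice property into a complete description.

\item \textbf{One market with auxiliary brands.} Adding brands in fixed supply takes the equivalence beyond random utility while keeping the market one-to-one and independent of $s$. Theorem \ref{thm:aux} characterizes the demand systems that such markets invert to arbitrary accuracy. They include all systems with weak substitutes and two inside goods, and all models in which consumers buy their $k$ favorite products. With seven inside goods, weak substitutability is no longer enough.
\end{enumerate}

\subsection{Related literature}

\textbf{Demand literature.} The closest work is BGHOS; Fahli and Galichon (2026) give a recent survey of this approach. Berry, Gandhi and Haile (2013) prove injectivity for demand systems with connected substitutes. Galichon, Samuelson and Vernet (2022) obtain lattice-valued inverses under a general substitutes condition, and show that matching and flow problems satisfy it. We study the opposite direction, from demand to matching.

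Alternating signs appear, together with a symmetric Jacobian, in the Williams--Daly--Zachary theorem on additive models (see McFadden, 1981). Without additivity, Bhattacharya (2021) characterizes binary choice. Bhattacharya (2025) gives sufficient conditions for multinomial choice that include a further Slutsky-type restriction. Theorem \ref{thm:direct} needs no such restriction. It is an analogue of Falmagne's (1978) theorem on choice from finite menus, and its proof adapts Fiorini's (2004) network flow argument. Proposition \ref{prop:ode} decomposes a vector field into curves, in the spirit of Smirnov (1994).

\textbf{Matching literature.} Stable payoffs with nonlinear transfers form a lattice (Demange and Gale, 1985), and this lattice is connected (Roth and Sotomayor, 1988; Alkan and Gale, 1990), as BGHOS note. Converse results are known without transfers (Blair, 1984) and with transferable utility (Quint, 1991). Theorem \ref{thm:lattice} supplies a converse for imperfectly transferable utility and a continuum of consumers. It uses the idea that a sublattice is determined by restrictions on pairs of coordinates (Topkis, 1976).

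With transferable utility, Ostrovsky and Paes Leme (2015) show that assignment markets with endowments do not generate all gross substitutes valuations. Theorem \ref{thm:aux} allows arbitrary nonlinear transfers and identifies what can be generated. Its separation argument is modeled on the theory of expressibility with hidden variables (\v{Z}ivn\'y, Cohen and Jeavons, 2009). It also uses the known description of submodular functions by vectors indexed by linear orders (Morton et al., 2009). Our counterexample rests on the classical contrast between the Fano and non-Fano matroids, and is related to the failure of tensor products for matroids (Las Vergnas, 1981).

\subsection{Organization}

Section \ref{sec:frame} defines demand systems and markets. Section \ref{sec:equiv} gives the equivalence theorem and describes the identified sets. Section \ref{sec:aux} introduces auxiliary brands, and Section \ref{sec:conc} concludes. Proofs are in the appendix.

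\section{The framework}\label{sec:frame}

\subsection{Basic assumptions}

Let $\J=\{1,\dots,J\}$ and $\J_0=\J\cup\{0\}$, and let $\Sx$ be the set of probability vectors on $\J_0$. We maintain the normalization $\delta_0=0$ and regard $\delta$ as an element of $\R^J$. For a vector $m$ and a set $B$ of indices, $m(B)=\sum_{j\in B}m_j$.

\begin{definition}[Demand system]
A \emph{demand system} is a continuous map $\sigma:\R^J\to\Sx$. It has \emph{weak substitutes} if $\sigma_j$ is nonincreasing in $\delta_k$ for all $j\in\J_0$ and $k\in\J\setminus\{j\}$.
\end{definition}

\begin{definition}[Market]
A \emph{market} consists of
\begin{itemize}
\item a finite set of brands $\V\supseteq\J_0$ and a base stock $c\in\R_+^{\V}$;
\item a measure space $(\Omega,P)$ of consumers, of total mass $1+c(\V)$;
\item strictly increasing functions $\U_{\eps v}:\R\to\R$, measurable in $\eps$.
\end{itemize}
Brands outside $\J_0$ are \emph{auxiliary}. Given $s\in\Sx$, the mass of jars of brand $v$ is $s_v+c_v$, where $s_v=0$ for auxiliary brands.
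\end{definition}

When consumer $\eps$ matches with a jar of brand $v$ and leaves it the payoff $-d_v$, she obtains $\U_{\eps v}(d_v)$.

\begin{definition}[Stable outcome]
A \emph{stable outcome} at $s$ is a triple $(\pi,u,d)$, where $d\in\R^{\V}$, $d_0=0$, and $\pi$ is a measure on $\Omega\times\V$ with marginals $P$ and $s+c$, such that
\[
u_\eps\ge\U_{\eps v}(d_v)\quad\text{for all }(\eps,v),\qquad\text{with equality $\pi$-almost everywhere.}
\]
We write $\E(s)$ for the set of vectors $(d_j)_{j\in\J}$ arising in stable outcomes at $s$.
\end{definition}

This is Definition 3 of BGHOS with the transfer functions of their Theorem 1, except that we read their support condition as holding almost everywhere. Call $m\in\R^{\V}$ \emph{a demand at $d$} if the consumers can be distributed among their best brands at $d$ so that each brand $v$ receives mass $m_v$. Then $d$ is stable at $s$ exactly when $s+c$ is a demand at $d$.

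A market is \emph{direct} if $\V=\J_0$ and $c=0$. It is \emph{standard} if it is direct and satisfies Assumptions 1 and 2 of BGHOS: utilities are continuous, and $P(\U_{\eps j}(t)=\U_{\eps k}(t'))=0$ for all $j\ne k$ and all $t,t'$. The choice probabilities of a standard market form a demand system with weak substitutes, continuity following from dominated convergence. A market is \emph{finite} if it has finitely many consumer types and continuous utilities.

\subsection{Examples}

The following demand systems illustrate what lies outside the BGHOS theorem.

\begin{example}[Limited attention]\label{ex:attention}
Let $J=2$ and let $\Lambda$ be the logistic distribution function. Everybody prefers brand 1 to brand 2 and both to brand 0, but brand $j\in\J$ is noticed only with probability $\Lambda(\delta_j)$, independently. Thus
\[
\sigma_1=\Lambda(\delta_1),\qquad \sigma_2=(1-\Lambda(\delta_1))\Lambda(\delta_2),\qquad \sigma_0=(1-\Lambda(\delta_1))(1-\Lambda(\delta_2)).
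\]
No standard market has these choice probabilities. In such a market, the formula for $\sigma_0$ would force the thresholds $Z_j$ at which brand $j$ overtakes brand 0 to be logistic, hence finite. The formula for $\sigma_1$ would force almost every consumer to choose brand 1 at all rational $\delta$ with $\delta_1>Z_1$. But by continuity she chooses brand 2 if $\delta_2>Z_2$ and $\delta_1$ is close enough to $Z_1$.
\end{example}

\begin{example}[Multiple discrete choice]\label{ex:topk}
Take the consumers of a standard market, fix $1\le k\le J$, and let each of them buy her $k$ best alternatives. Let $\sigma_j$ be the probability of buying $j$, divided by $k$. For $J=k=2$ and additive independent normal shocks,
\begin{equation}\label{eq:top2}
2\sigma_0(\delta)=1-P(\eps_0-\eps_1<\delta_1,\ \eps_0-\eps_2<\delta_2).
\end{equation}
\end{example}

\begin{example}[Restricted baskets]\label{ex:fano}
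Label $J=7$ products by the nonzero vectors of $\mathbb{F}_2^3$. Each consumer buys one unit of good 0 and three linearly independent products, so that $7$ of the $35$ triples are excluded. She maximizes the sum of $\delta_j+\eps_j$ over her basket, where the $\eps_j$ are independent and uniform on $(0,1)$. Let $\sigma$ be expected purchases divided by four. The greedy rule is optimal: product $j$ is bought exactly when it is outside the span of the products with higher utility. Hence $\sigma$ has weak substitutes.
\end{example}

\section{Equivalence of demand inversion and two-sided matching}\label{sec:equiv}

\subsection{The Equivalence Theorem}

For $k\in\J$ and $h>0$, put $D_k^hF(\delta)=F(\delta)-F(\delta+he_k)$.

\begin{definition}[Alternating demand]
A demand system is \emph{alternating} if
\begin{equation}\label{eq:alt}
\Big(\prod_{k\in B}D_k^{h_k}\Big)\sigma_j\ge0
\qquad\text{for all }j\in\J_0,\ B\subseteq\J\setminus\{j\},\ h_k>0.
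\end{equation}
\end{definition}

The inequalities with $|B|=1$ express weak substitutability. Those with $|B|=2$ say that a rival takes fewer customers from $j$ once another rival has improved.

\begin{theorem}[Equivalence theorem]\label{thm:direct}
For a demand system $\sigma$, the following are equivalent:
\begin{enumerate}
\item[(i)] some direct market satisfies $\E(s)=\sigma^{-1}(s)$ for every $s\in\Sx$;
\item[(ii)] $\sigma$ is alternating;
\item[(iii)] on each finite subset of $\R^J$, $\sigma$ agrees with the choice probabilities of some standard market.
\end{enumerate}
\end{theorem}

BGHOS prove the equality in (i) when $\sigma$ is generated by a standard market. Example \ref{ex:attention} is alternating, so the class in Theorem \ref{thm:direct} is strictly larger, and the theorem shows that it cannot be enlarged further with direct markets. For instance, \eqref{eq:top2} gives $D_1^hD_2^h\sigma_0<0$, so no direct market inverts that system.

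The idea of the proof is to identify a consumer with the increasing path of vectors $\delta$ at which she is indifferent among all inside brands. The highest-order differences in \eqref{eq:alt} measure how many paths cross a given place in a given direction. The fact that shares add up to one turns out to be a conservation law for this flow. A nonnegative conserved flow splits into paths, and the paths are the consumers we need.

The utilities in (i) may have jumps, and Example \ref{ex:attention} shows that one cannot always use a standard market. With smoothness and strict inequalities, the construction is explicit and jumps do not occur. For $\sigma$ of class $C^J$, define
\[
X_j=(-1)^{J-1}\frac{\partial^{J-1}\sigma_j}{\prod_{k\in\J\setminus\{j\}}\partial\delta_k}\quad(j\in\J),
\qquad
\rho=(-1)^J\frac{\partial^J\sigma_0}{\partial\delta_1\cdots\partial\delta_J}.
\]

\begin{proposition}\label{prop:ode}
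Let $\sigma$ be a demand system of class $C^J$ with $X_j>0$ for all $j\in\J$ and $\rho\ge0$. Suppose that $\sup\sigma_0=1$ and that, for $j\in\J$, $\sigma_j\to1$ as $\delta_j\to+\infty$ with the other coordinates fixed. Then $\rho$ is a probability density, and statement (i) of Theorem \ref{thm:direct} holds for the following market with continuous utilities. Consumer types $z\in\R^J$ have density $\rho$. The curve $\gamma_z$ solves
\[
\gamma_z'(u)=\frac{X(\gamma_z(u))}{\sum_jX_j(\gamma_z(u))}\quad(u\ge0),\qquad \gamma_z(u)=z+(u,\dots,u)\quad(u\le0).
\]
Finally, $\U_{z0}(t)=t$ and $\U_{zj}$ is the inverse of the $j$-th coordinate of $\gamma_z$. This inverse is defined on all of $\R$ for almost every $z$.
\end{proposition}

For logit demand all the $X_j$ coincide, the curves are parallel lines, and one recovers an additive model. In general, the proposition shows that $J$ dimensions of heterogeneity suffice under its hypotheses.

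\subsection{Lattice structure of the identified set}

The BGHOS theorem is stated for one share vector. If the market may depend on that vector, only the first-order inequalities in \eqref{eq:alt} are needed. A \emph{sublattice} of $\R^J$ is a set closed under the componentwise minimum $\wedge$ and maximum $\vee$.

\begin{theorem}\label{thm:lattice}
Let $s\in\Sx$ have positive entries and let $L\subseteq\R^J$ be nonempty. The following are equivalent:
\begin{enumerate}
\item[(i)] $L=\sigma^{-1}(s)$ for some demand system $\sigma$ with weak substitutes;
\item[(ii)] $L$ is a closed connected sublattice;
\item[(iii)] $L=\E(s)$ for some standard market.
\end{enumerate}
\end{theorem}

The implication from (i) to (iii) applies to all three examples above. The implication from (ii) to (iii) shows that the assumptions of BGHOS place no further restriction on an identified set. While additive models have convex identified sets, a nonadditive model can have any increasing arc, or a set such as $[0,1]^2\cup[1,2]^2$. The market in the proof is built from $L$, so this is a structural result and not an inversion algorithm.

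\section{Auxiliary brands and multiple discrete choice}\label{sec:aux}

We return to markets that do not depend on $s$. To see why auxiliary brands help, consider one consumer in Example \ref{ex:topk}. Replace her by $J+1$ agents. Agent $j$ chooses between brand $j$ and an auxiliary brand whose stock suffices for exactly $J+1-k$ agents. In a stable outcome, the $k$ agents with the highest utilities buy their own brands. The payoff of the auxiliary brand acts as the shadow price of a place in the basket.

\subsection{The rank inequalities}

A \emph{list} is a finite family $(\delta^a)_{a\in R}$ in $\R^J$ such that, for each $j\in\J$, the numbers $\delta_j^a$ are distinct. We call the indices $a$ \emph{scenarios}, and write $a\succ_jb$ when $\delta_j^a>\delta_j^b$. A function $g:2^R\to\R$ is \emph{submodular} if $g(\emptyset)=0$ and the increment $g(A\cup\{a\})-g(A)$ is nonincreasing in $A\subseteq R\setminus\{a\}$. For a linear order $\succ$ on $R$, put
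\[
g_\succ(a)=g(\{b:b\succeq a\})-g(\{b:b\succ a\}).
\]
These numbers add up to $g(R)$.

\begin{definition}[Rank inequalities]
A demand system satisfies the \emph{rank inequalities} if, for every list, every submodular $g$ and every linear order $\succ_0$ on $R$,
\begin{equation}\label{eq:rank}
\sum_{j\in\J_0}\sum_{a\in R}\sigma_j(\delta^a)\,g_{\succ_j}(a)\ \ge\ g(R).
\end{equation}
\end{definition}

We say that a market \emph{inverts $\sigma$ on $K$ within $\eta$} if every $\delta\in K$ belongs to $\E(s)$ for at least one $s$, and every such $s$ satisfies $\|s-\sigma(\delta)\|_\infty\le\eta$.

\begin{theorem}[Equivalence with auxiliary brands]\label{thm:aux}
For a demand system $\sigma$, the following are equivalent:
\begin{enumerate}
\item[(i)] for every compact $K\subset\R^J$ and every $\eta>0$, some market inverts $\sigma$ on $K$ within $\eta$;
\item[(ii)] $\sigma$ satisfies the rank inequalities;
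\item[(iii)] for every list, some finite market has $\delta^a\in\E(\sigma(\delta^a))$ for all $a$.
\end{enumerate}
When these statements hold, the market in (i) can be taken finite.
\end{theorem}

Necessity has a short explanation. If a consumer buys brand $v$ in scenario $a$, she is better off in every scenario where $v$ is more attractive. So $a$ stands at least as high in the brand's ranking of scenarios as in her own. Submodularity turns this into an inequality, from which brands in fixed supply cancel. The theorem says that there is no other obstruction.

\subsection{Comparison with weak substitutes}

\begin{corollary}\label{cor:compare}
Alternation implies the rank inequalities, and the rank inequalities imply weak substitutability. Furthermore:
\begin{enumerate}
\item[(a)] if $J\le2$, every demand system with weak substitutes satisfies the rank inequalities;
\item[(b)] the systems of Example \ref{ex:topk} satisfy them for all $J$ and $k$;
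\item[(c)] the system of Example \ref{ex:fano} violates them. On a certain set of seven points, no market inverts it within any $\eta<1/96$.
\end{enumerate}
\end{corollary}

Both implications are therefore strict. Part (c) holds however many auxiliary brands are used and however nonlinear the transfers are.

\section{Concluding remarks}\label{sec:conc}

Direct markets invert exactly the alternating demand systems. Auxiliary brands extend the reach of matching to exactly those systems that satisfy the rank inequalities, and each separate identified set of a system with weak substitutes is a set of stable payoffs.

Some questions remain. Theorem \ref{thm:aux} is exact on lists and uniformly approximate on compact sets, and we do not claim an exact representation on all of $\R^J$. Its proof uses one auxiliary brand for each ordering of the scenarios, so practical use calls for small constructions like the one for Example \ref{ex:topk}. We also do not know whether weak substitutability implies the rank inequalities when $3\le J\le6$.

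\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:direct}}

The ``if'' part of the first lemma is the argument of BGHOS.

\begin{lemma}\label{lem:direct}
A direct market satisfies $\E(s)=\sigma^{-1}(s)$ for all $s\in\Sx$ if and only if, at every $\delta$, almost every consumer has a unique best brand and this brand is $j$ with probability $\sigma_j(\delta)$.
\end{lemma}

\begin{proof}
The first property says that $\sigma(\delta)$ is the only demand at $\delta$. If the best brand is almost surely unique, its distribution is the only demand. Otherwise, some $j$ is tied for best with positive probability, and breaking ties for or against $j$ gives two different demands.
\end{proof}

For $T\subseteq\R$, the \emph{items} over $T$ are the symbol $0$ and the pairs $(j,t)\in\J\times T$. A \emph{ranking} is a linear order on the items that places $(j,t)$ above $(j,t')$ whenever $t>t'$. It \emph{chooses $j$ at $\delta\in T^J$} if the highest of the items $0,(1,\delta_1),\dots,(J,\delta_J)$ belongs to brand $j$.

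\begin{lemma}\label{lem:grid}
If $\sigma$ is alternating and $T$ is finite, there is a random ranking over $T$ that chooses $j$ at $\delta$ with probability $\sigma_j(\delta)$, for all $j\in\J_0$ and $\delta\in T^J$.
\end{lemma}

\begin{proof}
Let $T=\{t_1<\dots<t_n\}$ and $G=\{1,\dots,n\}^J$. For a vector $x$ of positive integers, put $F_j(x)=\sigma_j(t_{x_1},\dots,t_{x_J})$ if $x\in G$, and $F_j(x)=0$ otherwise. With $D_kF(x)=F(x)-F(x+e_k)$, define
\[
q_j=\Big(\prod_{k\in\J\setminus\{j\}}D_k\Big)F_j\qquad(j\in\J_0).
\]
These functions vanish off $G$. They are nonnegative by \eqref{eq:alt}, since $D_k$ acts as the identity where $x_k=n$. Because $\sum_jF_j=\mathbf 1_G$, we have
\[
q_0+\sum_{j\in\J}D_jq_j=D_1\cdots D_J\mathbf 1_G=\mathbf 1_{\{(n,\dots,n)\}}.
\]
Equivalently,
\begin{equation}\label{eq:flow}
\sum_{j\in\J_0}q_j(x)=\mathbf 1\{x=(n,\dots,n)\}+\sum_{j\in\J}q_j(x+e_j).
\end{equation}

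Start a random walk at $(n,\dots,n)$ and write down items from best to worst. At $x$, draw $j\in\J_0$ with probability proportional to $q_j(x)$. If $j=0$, write item $0$ and stop. Otherwise write $(j,t_{x_j})$ and move to $x-e_j$, stopping if this point is outside $G$. Then append the remaining items in any order that produces a ranking. By \eqref{eq:flow} and downward induction on $\sum_kx_k$, the walk visits $x$ with probability $\sum_jq_j(x)$, and it visits $x$ and draws $j$ there with probability $q_j(x)$. In particular, it never reaches a point at which the draw is undefined.

Fix $y\in G$. While the walk is running inside $\{x\ge y\}$, none of the items $0$ and $(j,t_{y_j})$ has been written. Thus $j\in\J$ is chosen at $(t_{y_1},\dots,t_{y_J})$ exactly when $j$ is drawn at some $x\ge y$ with $x_j=y_j$. Likewise, $0$ is chosen exactly when $0$ is drawn at some $x\ge y$. These events are disjoint for different $x$, and the sum of their probabilities $q_j(x)$ telescopes to $F_j(y)$.
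\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:direct}]
\emph{(i) implies (ii).} By Lemma \ref{lem:direct},
\[
\sigma_j(\delta)=\int\prod_{k\in\J_0\setminus\{j\}}\mathbf 1\{\U_{\eps k}(\delta_k)\le\U_{\eps j}(\delta_j)\}\,P(d\eps).
\]
For $k\ne j$, the variable $\delta_k$ enters only one factor, and that factor is nonincreasing in it. Applying the differences in \eqref{eq:alt} leaves a product of nonnegative factors.

\emph{(iii) implies (ii).} The same formula shows that the choice probabilities of a standard market are alternating, and each inequality \eqref{eq:alt} involves finitely many points.

\emph{(ii) implies (iii).} Take a finite $T$ such that $T^J$ contains the given set, and apply Lemma \ref{lem:grid}. Give each item a utility equal to its position from the bottom of the ranking, with item $0$ determining $\U_{\eps0}(0)$. Extend these values to continuous, strictly increasing functions on $\R$. Then add to each brand an independent shock that is uniform on $(0,1)$. The resulting market is standard, and choices on $T^J$ are unchanged.

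\emph{(ii) implies (i).} Let $\Omega$ be the set of rankings over $\Q$. As a closed subset of a countable product of two-point sets, it is compact and metrizable. Each ranking over a finite $T\subset\Q$ extends to an element of $\Omega$: interpolate utilities as above, and break ties by a fixed order of the brands. Applying Lemma \ref{lem:grid} to finite sets increasing to $\Q$ gives a sequence of probabilities on $\Omega$. Let $P$ be a weak limit point. For $\delta\in\Q^J$, the event that $j$ is chosen at $\delta$ is both open and closed, so it has $P$-probability $\sigma_j(\delta)$.

Enumerate the items as $i_1,i_2,\dots$. For a ranking $\eps$, let $w_\eps(i)$ be the sum of $2^{-n}$ over those $n$ for which $i_n$ is ranked weakly below $i$. This represents the ranking and is measurable in $\eps$. Set
\[
\U_{\eps0}(t)=w_\eps(0)+t,\qquad \U_{\eps j}(t)=\sup\{w_\eps(j,t'):t'\in\Q,\ t'\le t\}.
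\]
These functions are strictly increasing, and $\U_{\eps j}(t)=w_\eps(j,t)$ for rational $t$.

Fix $\delta\in\R^J$ and $j\in\J_0$. Take $\delta'\in\Q^J$ with $\delta'_j\le\delta_j$ and $\delta'_k\ge\delta_k$ for $k\ne j$. A consumer who chooses $j$ at $\delta'$ has $j$ as her unique best brand at $\delta$. Letting $\delta'\to\delta$, we find that $j$ is the unique best brand at $\delta$ with probability at least $\sigma_j(\delta)$. These lower bounds add up to one, so all of them are equalities. Lemma \ref{lem:direct} now gives (i).
\end{proof}

\subsection{Proof of Proposition \ref{prop:ode}}

Differentiating $\sum_j\sigma_j=1$ once in every variable gives $\operatorname{div}X=\rho$. Fix $\delta$ and let
\[
\Gamma_j=\{x\in\R^J:x_j=\delta_j,\ x_k>\delta_k\text{ for }k\in\J\setminus\{j\}\}.
\]
For $k\neq j$, $\sigma_j\to0$ as $\delta_k\to+\infty$. Integrating one variable at a time therefore yields
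\begin{equation}\label{eq:flux}
\sigma_j(\delta)=\int_{\Gamma_j}X_j,\qquad\sigma_0(\delta)=\int_{A_0}\rho,\qquad A_0=\{z:z_k>\delta_k\text{ for all }k\in\J\}.
\end{equation}
Since $\sup\sigma_0=1$, the function $\rho$ is the density of a probability $P$. Sending all coordinates but the $k$-th to $-\infty$ in $\sigma_k\le1-\sigma_0$ gives
\begin{equation}\label{eq:tail}
\int_{\{x_k=\tau\}}X_k\le P(z_k\le\tau)\longrightarrow0\qquad(\tau\to-\infty).
\end{equation}

Let $\phi_t$ be the local flow of the $C^1$ field $X$. Every coordinate increases strictly along an orbit. Let $A_j$ be the set of points whose orbit meets $\Gamma_j$ at a positive time. Put $H(x,t)=\int_0^t\rho(\phi_{-r}(x))\,dr$, and let $H(x)\in[0,\infty]$ be its limit at the end of the backward orbit. The map $(x,t)\mapsto\phi_{-t}(x)$, for $x\in\Gamma_j$ and $t>0$, parametrizes $A_j$ injectively. By Liouville's formula, its Jacobian has absolute value $X_j(x)e^{-H(x,t)}$. Hence
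\[
P(A_j)=\int_{\Gamma_j}X_j(x)\big(1-e^{-H(x)}\big)\,dx.
\]

A backward orbit cannot be bounded, since it would then converge to a zero of $X$. So $\Gamma_j$ is covered by the sets $\Gamma_{jk}$ of points along whose backward orbit the $k$-th coordinate tends to $-\infty$. For $\tau<\delta_k$, send $x\in\Gamma_{jk}$ to the point $y=\phi_{-t(x)}(x)$ with $y_k=\tau$. This map is injective, and by transversality it is the restriction of a $C^1$ map on an open subset of $\Gamma_j$. Liouville's formula gives $X_k(y)\,dy=X_j(x)e^{-H(x,t(x))}\,dx$. Thus $\int_{\Gamma_{jk}}X_je^{-H}$ is at most the left side of \eqref{eq:tail}, and so it is zero. By \eqref{eq:flux}, $P(A_j)=\sigma_j(\delta)$ for all $j\in\J_0$.

The sets $A_0,\dots,A_J$ are disjoint because orbits are increasing, so their union has probability one. Taking $\delta=(n,\dots,n)$ for $n=1,2,\dots$ shows that all coordinates tend to $+\infty$ along almost every forward orbit. For $u\ge0$, the curve $\gamma_z$ is a reparametrization of this orbit. After a null set is discarded, the utilities are therefore continuous and strictly increasing on $\R$.

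If $z\in A_0$, all inside utilities at $\delta$ are negative, and brand 0 is uniquely best. If $z\in A_j$ with $j\in\J$, then $\gamma_z(u)\in\Gamma_j$ for some $u>0$. In that case $\U_{zj}(\delta_j)=u>\U_{zk}(\delta_k)$ for all $k\in\J_0\setminus\{j\}$. Lemma \ref{lem:direct} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lattice}}

Statement (iii) implies (i) by Lemma \ref{lem:direct}, applied to the choice probabilities of the market.

\smallskip
\emph{(i) implies (ii).} The set $L$ is closed by continuity. The lattice property follows as in BGHOS. Let $x,y\in L$ and $j\in\J_0$. The vector $x\wedge y$ agrees with one of $x,y$ in coordinate $j$ and lies below it in the others, so $\sigma_j(x\wedge y)\ge s_j$. Summing over $j$ forces equality. The argument for $x\vee y$ is symmetric.

For connectedness, it is enough to join points $x\le y$ of $L$ by a path in $L$, since any two points lie above their minimum. Let $C$ be the polytope of all $z$ with $x\le z\le y$ and $\sum_jz_j=\frac12\sum_j(x_j+y_j)$. Put $f(z)=(s_j-\sigma_j(z))_{j\in\J}$. On $C$ we have $\sigma_0=s_0$ by monotonicity, so the coordinates of $f(z)$ add up to zero. Weak substitutability gives $f_j(z)\ge0$ if $z_j=x_j$, and $f_j(z)\le0$ if $z_j=y_j$. Hence $z+tf(z)\in C$ for small $t>0$.

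By Brouwer's theorem, some $z\in C$ is the Euclidean projection of $z+f(z)$ on $C$. Then $f(z)\cdot(z'-z)\le0$ for all $z'\in C$, and taking $z'=z+tf(z)$ gives $f(z)=0$. So $L$ contains a point between $x$ and $y$ that halves their $\ell^1$ distance. Repeated halving defines a Lipschitz map from the dyadic points of $[0,1]$ into $L$. Since $L$ is closed, it extends to the required path.

\smallskip
\emph{(ii) implies (iii).} We give all vectors the coordinate $z_0=0$. A \emph{cut} is a quadruple $(j,k,\alpha,\beta)$, with $j\ne k$ in $\J_0$ and $\alpha,\beta\in\Q$, such that no $z\in L$ has both $z_j<\alpha$ and $z_k>\beta$. Given $\delta$, draw an arrow $j\to k$ if some cut $(j,k,\alpha,\beta)$ has $\delta_j<\alpha$ and $\delta_k>\beta$. There are no arrows when $\delta\in L$. For any $\delta$, there is $\eta>0$ such that every arrow $j\to k$ satisfies
\begin{equation}\label{eq:arrow}
z\in L,\ z_j<\delta_j+\eta\quad\Longrightarrow\quad z_k<\delta_k-\eta.
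\end{equation}

\emph{Claim: if $\delta\notin L$, there is a set $B\subset\J_0$ that some arrow enters and no arrow leaves.} Let $I_k$ be the closure of the projection of $L$ on coordinate $k$. It is an interval because $L$ is connected, so one of the following cases applies.

\emph{Case 1: the set $B^+=\{k:\delta_k>\sup I_k\}$ is nonempty.} Then $0\notin B^+$, and $0\to k$ for each $k\in B^+$. If $j\in B^+$ and $j\to k$, then \eqref{eq:arrow} applies to every $z\in L$, so $k\in B^+$. Take $B=B^+$.

\emph{Case 2: the set $B^-=\{j:\delta_j<\inf I_j\}$ is nonempty.} Then $0\notin B^-$, and $j\to0$ for each $j\in B^-$. If $k\in B^-$ and $j\to k$, then \eqref{eq:arrow} forces $z_j\ge\delta_j+\eta$ on $L$, so $j\in B^-$. Take $B=\J_0\setminus B^-$.

\emph{Case 3: $\delta_k\in I_k$ for all $k$.} If a directed cycle passed through $j$, chaining \eqref{eq:arrow} would show that no $z\in L$ has $|z_j-\delta_j|<\eta$. So there is no directed cycle. Suppose there were no arrow at all. For any $\kappa>0$ and $j,k\in\J$, there would be $z^{jk}\in L$ with
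\[
z_j^{jk}<\delta_j+\kappa,\qquad z_k^{jk}>\delta_k-\kappa.
\]
For $j\ne k$ this follows from the absence of an arrow, and for $j=k$ from $\delta_k\in I_k$. The point $\bigvee_k\bigwedge_jz^{jk}$ belongs to $L$ and is within $\kappa$ of $\delta$ in every coordinate. Since $L$ is closed and $\delta\notin L$, this is impossible for small $\kappa$. Hence an arrow exists. Let $B$ consist of the last vertex of a longest directed path. This proves the claim.

We now build the market. For each cut $(j,k,\alpha,\beta)$ and each integer $n\ge1$, create a segment of consumers with \emph{home brand} $j$ and utilities
\[
\U_j(t)=e^{n(t-\alpha)},\qquad \U_k(t)=\theta_k-e^{-n(t-\beta)},\qquad \U_l(t)=-\theta_l-e^{-t}\quad(l\ne j,k),
\]
where the $\theta$'s are independent and uniform on $(0,1)$. There are countably many segments. Give them positive masses, such that those with home brand $j$ total less than $s_j$. Bring each total up to $s_j$ with loyal consumers, who have $\U_j(t)=e^t$ and $\U_l(t)=-\theta_l-e^{-t}$ for $l\ne j$. This market is standard.

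Apart from null events, a member of a segment buys her home brand $j$ unless
\[
e^{n(\delta_j-\alpha)}+e^{-n(\delta_k-\beta)}<\theta_k,
\]
in which case she buys $k$. This inequality requires $\delta_j<\alpha$ and $\delta_k>\beta$. When those conditions hold, it has positive probability for large $n$. So a positive mass moves from home brand $j$ to brand $k$ exactly when $j\to k$. For $\delta\in L$ nobody moves, and demand is $s$. For $\delta\notin L$, demand for the set $B$ in the claim exceeds $s(B)$. Therefore $\E(s)=L$. \qed

\subsection{Proof of Theorem \ref{thm:aux}}

We first prove three lemmas.

\begin{lemma}\label{lem:nec}
Suppose that, in some market, a list satisfies $\delta^a\in\E(s^a)$ for all $a\in R$. Then \eqref{eq:rank} holds with $s^a$ in place of $\sigma(\delta^a)$.
\end{lemma}

\begin{proof}
Take corresponding stable outcomes $(\pi^a,u^a,d^a)$, with $u_\eps^a=\max_v\U_{\eps v}(d_v^a)$. Let $\succ_v$ rank the scenarios by $d_v^a$, and let $\succ_\eps$ rank them by $u_\eps^a$. In both cases larger values come first, and ties are broken by $\succ_0$. For $v\in\J_0$, these are the orders in \eqref{eq:rank}.

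Suppose that $v$ is best for $\eps$ in scenario $a$, and that $b\succ_va$. Then
\[
u_\eps^b\ge\U_{\eps v}(d_v^b)\ge\U_{\eps v}(d_v^a)=u_\eps^a.
\]
Equality throughout requires $d_v^b=d_v^a$, and hence $b\succ_0a$. In either case $b\succ_\eps a$. Submodularity now gives $g_{\succ_v}(a)\ge g_{\succ_\eps}(a)$. Integrating against $\pi^a$ and summing over $a$,
\[
\sum_{v\in\V}\sum_{a\in R}(s_v^a+c_v)\,g_{\succ_v}(a)\ge(1+c(\V))\,g(R).
\]
The terms in $c$ on the left add up to $c(\V)g(R)$, and cancel.
\end{proof}

Given vectors $(d^a)_{a\in R}$ in $\R^{\V}$, distinct brands $v,w$ and a set $A\subseteq R$, call $(v,w,A)$ \emph{admissible} if
\[
a\in A,\quad d_v^b\ge d_v^a,\quad d_w^b\le d_w^a\quad\Longrightarrow\quad b\in A.
\]

\begin{lemma}\label{lem:two}
For each admissible triple $(v,w,A)$, there is a consumer with continuous, strictly increasing utilities whose unique best brand at $d^a$ is $v$ if $a\in A$, and $w$ otherwise.
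\end{lemma}

\begin{proof}
Let $\varphi(t)$ be the largest of the numbers $d_w^a$ with $a\in A$ and $d_v^a\le t$, or $\min_ad_w^a-1$ if there is none. The function $\varphi$ is nondecreasing, and $\varphi(d_v^b)\ge d_w^b$ exactly when $b\in A$. On the finite set $\{d_v^a:a\in R\}$, add to $\varphi$ a small, positive, strictly increasing function. Extend the result to a continuous, strictly increasing function $\psi$ on $\R$. Then $\psi(d_v^b)-d_w^b$ is positive on $A$ and negative off $A$. Take $\U_v=e^{\psi}$ and $\U_w(t)=e^t$, and give every other brand the utility $-e^{-t}$.
\end{proof}

\begin{lemma}\label{lem:compare}
If $m$ and $m'$ are demands at $d$ and $d'$, and $B=\{v:d_v>d'_v\}$, then $m(B)\ge m'(B)$.
\end{lemma}

\begin{proof}
If $v\in B$ is best for $\eps$ at $d'$ and $w\notin B$, then
\[
\U_{\eps v}(d_v)>\U_{\eps v}(d_v')\ge\U_{\eps w}(d_w')\ge\U_{\eps w}(d_w).
\]
So all her best brands at $d$ belong to $B$.
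\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:aux}]
Lemma \ref{lem:nec} shows that (iii) implies (ii). It also shows that (i) implies (ii): let $K$ consist of the points of the list, and let $\eta\to0$. From now on we assume (ii).

\smallskip
\emph{Step 1: an exact market for a list.} Introduce one auxiliary brand for each linear order $\succ$ on $R$. Put $d_j^a=\delta_j^a$ for $j\in\J_0$, and $d_\succ^a=|\{b:a\succ b\}|$. In $\R^{\V\times R}$, let $\mathcal C$ be the convex cone generated by
\begin{itemize}
\item the indicators of $(\{v\}\times A)\cup(\{w\}\times(R\setminus A))$, for admissible $(v,w,A)$;
\item the indicators of $\{v\}\times R$ and their negatives, for $v\in\V$.
\end{itemize}
Let $S(v,a)=\sigma_v(\delta^a)$ for $v\in\J_0$, and $S(v,a)=0$ otherwise.

Suppose that $S\in\mathcal C$. Use the coefficients of the first family as masses of the consumers in Lemma \ref{lem:two}. Their demand at $d^a$ is $S(\cdot,a)+c$, for a vector $c$ that does not depend on $a$, and their total mass is $1+c(\V)$. Adding consumers with $A=R$ makes $c$ nonnegative. This is the market required in (iii).

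Suppose instead that $S\notin\mathcal C$. By Farkas' lemma, there are vectors $y_v\in\R^R$ such that
\begin{gather}
y_v(R)=0\text{ for all }v,\qquad y_v(A)\ge y_w(A)\text{ for admissible }(v,w,A),\label{eq:dual}\\
\sum_{j\in\J_0}\sum_{a\in R}\sigma_j(\delta^a)\,y_j(a)<0.\label{eq:sep}
\end{gather}
We apply \eqref{eq:dual} to three kinds of pairs of brands.

First, take $j\in\J$ and the auxiliary brand $\succ_j$. They order the scenarios in the same strict way, so every $A$ is admissible in both directions. Hence $y_j=y_{\succ_j}$.

Second, let $a$ be immediately above $b$ in $\succ$, and obtain $\succ'$ by exchanging them. The triple $(\succ,\succ',A)$ is admissible unless $b\in A$ and $a\notin A$, and the symmetric statement holds for $(\succ',\succ,A)$. Therefore
\begin{equation}\label{eq:swap}
y_\succ(a)\ge y_{\succ'}(a),\qquad y_\succ(A)=y_{\succ'}(A)\ \text{ if $A$ contains both or neither of }a,b.
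\end{equation}
Define $g(A)=y_\succ(A)$, where $\succ$ is any order that places $A$ above its complement. Any two such orders are linked by adjacent exchanges within $A$ or within its complement, so $g$ is well defined. We have $y_\succ=g_\succ$ and $g(\emptyset)=g(R)=0$. The inequality in \eqref{eq:swap} reads
\[
g(A\cup\{a\})-g(A)\ge g(A\cup\{a,b\})-g(A\cup\{b\})
\]
for all distinct $a,b\notin A$. So $g$ is submodular.

Third, $(\succ,0,A)$ is admissible whenever $\succ$ places $A$ above its complement. Hence $y_0(A)\le g(A)$ for all $A$. Enumerate $R$ as $a_1,\dots,a_r$ so that $\tau_l=\sigma_0(\delta^{a_l})$ is nondecreasing in $l$. Let $a_1\succ_0\dots\succ_0a_r$ and $A_l=\{a_1,\dots,a_l\}$. Summation by parts gives
\[
\sum_{l=1}^r\tau_l\big(y_0(a_l)-g_{\succ_0}(a_l)\big)=\sum_{l<r}(\tau_l-\tau_{l+1})\big(y_0(A_l)-g(A_l)\big)\ge0.
\]
Together with \eqref{eq:sep}, this makes the left side of \eqref{eq:rank} negative, although $g(R)=0$. This contradicts (ii). Hence $S\in\mathcal C$, and (iii) holds.

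\smallskip
\emph{Step 2: accuracy on $K$.} Choose $\kappa>0$ such that $\|\sigma(\delta')-\sigma(\delta)\|_\infty\le\eta/J$ whenever $\delta\in K$ and $\|\delta'-\delta\|_\infty\le\kappa$. Choose a list such that, for each $\delta\in K$, each of the $2^J$ open orthants with vertex $\delta$ contains a point of the list within distance $\kappa$ of $\delta$. A slightly perturbed fine grid will do. Take the finite market of Step 1 for this list.

Let $\delta\in K$. Suppose that $d\in\R^{\V}$ extends $\delta$, with $d_0=0$, and that $m$ is a demand at $d$ with $m_h=c_h$ for all auxiliary $h$. Put $s=m-c$, so that $s(\J_0)=1$. For $j\in\J$, take a nearby $\delta^a$ that is above $\delta$ in coordinate $j$ and below it in the other inside coordinates. The set $\{v:d_v^a>d_v\}$ meets $\J_0$ only in $j$, so Lemma \ref{lem:compare} gives $s_j\le\sigma_j(\delta^a)$. A nearby $\delta^b$ in the opposite orthant gives $s_j\ge\sigma_j(\delta^b)\ge0$ in the same way. A point of the list that is above $\delta$ in all inside coordinates gives $s(\J)\le1$. Hence $s\in\Sx$, and $|s_j-\sigma_j(\delta)|\le\eta/J$ for $j\in\J$. It follows that $\|s-\sigma(\delta)\|_\infty\le\eta$.

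\smallskip
\emph{Step 3: existence.} It remains to show that such $d$ and $m$ exist. Let the auxiliary coordinates of $d$ range over $[-1,r]$, where $r=|R|$. In a finite market, the demand correspondence is bounded, has a closed graph, and has nonempty convex values. By Kakutani's theorem, there are $d$ and a demand $m$ at $d$ such that the auxiliary coordinates of $d$ maximize $\sum_hd_h(c_h-m_h)$ over this box. Thus $m_h\le c_h$ unless $d_h=-1$, and $m_h\ge c_h$ unless $d_h=r$.

Take points of the list with $\delta_j^a<\delta_j<\delta_j^b$ for all $j\in\J$. The auxiliary coordinates of $d^a$ and $d^b$ lie in $[0,r-1]$. The set $B=\{v:d_v>d_v^b\}$ therefore consists of auxiliary brands with $m_h\le c_h$, and it includes all those with $d_h=r$. Lemma \ref{lem:compare} gives $m(B)\ge c(B)$, so $m_h=c_h$ on $B$. Symmetrically, $m_h=c_h$ on $\{v:d_v^a>d_v\}$, which includes all auxiliary brands with $d_h=-1$. The remaining auxiliary coordinates are interior, so $m_h=c_h$ for them too. This proves (i), with a finite market.
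\end{proof}

\subsection{Proof of Corollary \ref{cor:compare}}

Alternation implies the rank inequalities by Theorem \ref{thm:direct} and Lemma \ref{lem:nec}.

Next, assume the rank inequalities, and let $\delta'=\delta+te_k$ with $t>0$ and $j\ne k$. Perturb $\delta'$ slightly, and choose $\succ_0$, so that brand $j$ ranks $\delta$ first and all other brands rank $\delta'$ first. With $g(A)=\min(|A|,1)$, inequality \eqref{eq:rank} becomes $\sigma_j(\delta)+1-\sigma_j(\delta')\ge1$. Letting the perturbation vanish gives weak substitutability.

\smallskip
\emph{(a)} For $J=1$, weak substitutability is the same as alternation. Let $J=2$ and fix a list. Add one auxiliary brand $h$, with
\[
d_h^a=-\sigma_0(\delta^a)+\kappa(\delta_1^a+\delta_2^a).
\]
Here $\kappa>0$ is so small that $d_h^b\le d_h^a$ implies $\sigma_0(\delta^b)\ge\sigma_0(\delta^a)$. The formula for $d_h^a$ is strictly increasing in both coordinates of $\delta^a$. So $\delta_1^b>\delta_1^a$ and $d_h^b\le d_h^a$ imply $\delta_2^b<\delta_2^a$, and then $\sigma_1(\delta^b)\ge\sigma_1(\delta^a)$. The same holds with the inside brands exchanged.

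Thus $(j,h,\{a:\sigma_j(\delta^a)>\theta\})$ is admissible for all $j\in\J_0$ and $\theta\in(0,1)$. For each $j$, take a unit mass of the corresponding consumers from Lemma \ref{lem:two}, with $\theta$ uniform. In scenario $a$, demand for $j$ is $\sigma_j(\delta^a)$ and demand for $h$ is $2$. Lemma \ref{lem:nec} applies, with $c_h=2$ and no other base stock.

\smallskip
\emph{(b)} Fix a list and a consumer $\eps$ who has no ties on it. Form a market with one auxiliary brand $h$, with $c_h=(J+1-k)/k$ and no other base stock. For each $j\in\J_0$, include a mass $1/k$ of agents with utility $e^{\U_{\eps j}(t)}$ for $j$, $e^t$ for $h$, and $-e^{-t}$ for the other brands. In each scenario, choose $d_h$ between the $k$-th and the $(k+1)$-th highest utility of $\eps$. The outcome is stable at the share vector that puts $1/k$ on each of her purchases. By Lemma \ref{lem:nec}, these vectors satisfy \eqref{eq:rank}. Now integrate over $\eps$.

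\smallskip
\emph{(c)} Let $p_1,p_2,p_3$ be a basis of $\mathbb F_2^3$, let $p_4=p_1+p_2+p_3$, and write $p_{ik}=p_i+p_k$. The seven products are
\[
p_1,\ p_2,\ p_3,\ p_4,\quad p_{12}=p_{34},\quad p_{13}=p_{24},\quad p_{14}=p_{23}.
\]
Label seven scenarios by vectors of $\R^4$. For each unordered pair $\{i,k\}\subset\{1,2,3,4\}$ with complement $\{l<m\}$, put $q_{ik}=e_l-e_m$. The seventh scenario is
\[
q_*=e_1-e_2-e_3+e_4=q_{34}-q_{12}=q_{24}-q_{13}.
\]
Let $g(A)$ be the dimension of the real span of $A$. This function is submodular, and $g(R)=3$.

We arrange the $49$ product--scenario pairs in a sequence. Call $(p,q)$ \emph{implied} if $p$ lies in the $\mathbb F_2$-span of the products already paired with $q$, or if $q$ lies in the real span of the scenarios already paired with $p$. Begin with eight pairs, joining each $p_i$ to two of the three scenarios $q_{ik}$, $k\ne i$. All the others can then be added as implied pairs, in the following order.
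\begin{enumerate}
\item Pair each $p_i$ with its third scenario $q_{ik}$, which lies in the span of the first two.
\item Each $q_{ik}$ is now paired with $p_i$ and $p_k$. Pair it with $p_{ik}$.
\item Pair $q_*$ with $p_{12}$ and with $p_{13}$, using the two expressions for $q_*$ above. Then pair it with $p_{23}=p_{12}+p_{13}$.
\item The product $p_{23}$ is now paired with the orthogonal vectors $q_{14},q_{23},q_*$. Pair it with all remaining scenarios.
\item Each of $q_{12},q_{34},q_{13}$ is now paired with a set that spans $\mathbb F_2^3$. Pair them with all remaining products.
\item These three scenarios span all the others, so every remaining pair is implied.
\end{enumerate}

Let $\delta_p^q$ be minus the position of $(p,q)$ in the sequence. These are distinct integers, so they define a list, and the shocks do not change the order of the products in any scenario. For an implied pair, either $p$ is not bought in scenario $q$, or $g_{\succ_p}(q)=0$. It therefore contributes nothing to \eqref{eq:rank}. Each of the first eight pairs contributes at most $1/4$, and good $0$ contributes $g(R)/4=3/4$. The left side of \eqref{eq:rank} is at most $11/4$, while the right side is $3$.

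Finally, the coefficients $g_{\succ_j}(q)$ are nonnegative and add up to $8\cdot3=24$. If a market inverts $\sigma$ within $\eta$ on these seven points, Lemma \ref{lem:nec} gives $11/4+24\eta\ge3$, that is, $\eta\ge1/96$. \qed

\end{document}
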